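# Exact small-gap tails of random dephasing master equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how likely a Lindblad equation with an $N\times N$ Gaussian Hamiltonian and $k$ independent Gaussian Hermitian jump operators is to have a very small gap $\Delta$. For the orthogonal and unitary ensembles ($\beta=1,2$), with $N\ge3$ and with $k$ and the dissipation strength $\gamma$ fixed, we prove matching lower and upper bounds $\mathbb P(\Delta\le\epsilon)=K_N\,\epsilon^{\beta k(N-1)/2}e^{O(N\epsilon^c)}$. They hold for all $\epsilon$ below a threshold independent of $N$. The golden-rule exponent proposed by Can, Oganesyan, Orgad and Gopalakrishnan therefore cannot be improved. We compute $K_N$ and its exponential rate in $N$, which has a second-order transition at $\gamma=\sqrt3$ for $k=1$ and at $\gamma=\sqrt6$ for $k=2$. At fixed $N$ we also find the tail, up to constant factors, for the symplectic ensemble and for mixtures of orthogonal and unitary matrices. The proposed law fails for every such mixture, by a power or a logarithm, and for an explicit list of small symplectic systems.

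---

Random master equations model the relaxation of complex open systems. Their spectra and typical gaps have been studied extensively [1–5], and the scarcity of small gaps was recently proposed as a signature of dissipative chaos [6]. For systems subject to Hermitian noise, Can, Oganesyan, Orgad and Gopalakrishnan [1] made a quantitative prediction. A golden-rule count, supported by numerics on small matrices, led them to a gap density proportional to $\Delta^{\beta k(N-1)/2-1}$ near zero for $\beta=1,2,4$. For a Hamiltonian and jump operators from different classes, they proposed using the larger $\beta$.

That count assumes that slow relaxation requires one energy eigenstate to decouple from the noise. It does not control larger subspaces, slow coherences, or strong dissipation. Rigorous work on random channels mainly concerns the typical gap [7–9]. The closest large-deviation result is Austin's principle at speed $N$ for tuples of Haar unitaries [10], which concerns their action on vectors as $N\to\infty$. We know of no earlier proof of the tail predicted in Ref. [1], or calculation of its prefactor. Here we obtain both for the cumulative distribution, uniformly in $N$, and give ensembles in which the prediction fails. The proofs are in the Supplemental Material.

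*Master equation.*—We consider

$$\mathcal L\rho=-i[H,\rho]-\frac\gamma2\sum_{j=1}^k[L_j,[L_j,\rho]].\tag{1}$$

The gap $\Delta$ is the least value of $-\mathrm{Re}\,\lambda$ among the eigenvalues of $\mathcal L$ on traceless matrices. Write $A=(A_0,\dots,A_k)=(H,L_1,\dots,L_k)$. Unless stated otherwise, the $A_j$ are independent real symmetric (GOE, $\beta=1$) or complex Hermitian (GUE, $\beta=2$) matrices with density proportional to $\exp(-\frac{\beta N}2\mathrm{Tr}A_j^2)$. As in Ref. [1], their limiting spectrum is $[-\sqrt2,\sqrt2]$.

Put $n=N-1$ and $d=\beta kn/2$. Singling out one basis state, define

$$A_j=\begin{pmatrix}a_j&y_j^*\\y_j&A_j'\end{pmatrix},\qquad B_j=A_j'-a_j,\qquad G=iB_0+\frac\gamma2\sum_{j=1}^kB_j^2.\tag{2}$$

When all $y_j$ vanish, $-G$ generates the evolution of the coherences between this state and the others.

*Small-gap tail.*—Our main result holds at every dissipation strength.

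**Theorem 1.** *Fix $\beta\in\{1,2\}$, $k\ge1$ and $\gamma>0$. There are $c,C,\epsilon_0>0$ such that, for all $N\ge3$ and $0<\epsilon\le\epsilon_0$,*

$$e^{-CN\epsilon^c}\le\frac{\mathbb P(\Delta\le\epsilon)}{K_N\,\epsilon^d}\le e^{CN\epsilon^c},\qquad K_N=\frac{N(\beta n/\gamma)^d}{\Gamma(d+1)}\cdot\frac{\mathbb E|\det G|^\beta}{\mathbb E|\det B_0|^\beta}.\tag{3}$$

*The same bounds hold for the mean number of eigenvalues on traceless matrices with $\mathrm{Re}\,\lambda\ge-\epsilon$.*

At fixed $N$, this gives $\mathbb P(\Delta\le\epsilon)\sim K_N\epsilon^d$. At fixed small $\epsilon$, it shows that a slow mode is exponentially rare in $N$ and no rarer, although the model has order $N^2$ random parameters.

The first factor of $K_N$ is the golden-rule answer summed over the $N$ energy eigenstates. The second accounts for the freedom of the slow state to tilt away from an energy eigenstate and reduce its coupling to the noise.

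*Large systems.*—The second factor is exponentially large, and its rate is explicit.

**Theorem 2.** *For fixed $\beta\in\{1,2\}$, $k\ge1$ and $\gamma>0$, the quantity $K_N^{-1/d}$ converges as $N\to\infty$ to*

$$\epsilon_*=\frac{k\gamma}{2e}\exp\Big[-\frac1k\min_{0<g\le2/\gamma}\varphi(g)\Big],\qquad\varphi(g)=\frac{g^2}2-\log\frac{g^2}2-1+2k\log\Big(1+\frac{\gamma g}4\Big).\tag{4}$$

*For $k\ge3$, $\epsilon_*$ is analytic in $\gamma$. For $k=1,2$, its second derivative jumps at $\gamma_*=\sqrt{6/(3-k)}$.*

Together the two theorems give

$$\mathbb P(\Delta\le\epsilon)=(\epsilon/\epsilon_*)^d\,e^{O(N\epsilon^c)+o(N)}.$$

For the single-channel model of Ref. [1],

$$\epsilon_*=\frac4{9\gamma}\,e^{-2/\gamma^2}\qquad(k=1,\ \gamma\ge\sqrt3).$$

The transition concerns $b=(a_1,\dots,a_k)$, the expectation values of the jump operators in the slow state. The variational problem for $K_N$ is solved by $b=0$ below $\gamma_*$, and by $|b|^2=4-4k/3-8/\gamma^2$ above it.

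*Other ensembles.*—We write $\asymp$ for equality up to constant factors as $\epsilon\to0$.

**Theorem 3.** *Fix $N\ge2$, $k\ge1$ and $\gamma>0$, and let the $A_j$ be independent.*

*(a) If $q$ of the $k+1$ matrices are GUE and the others are GOE, with $1\le q\le k$, then*

$$\mathbb P(\Delta\le\epsilon)\asymp\begin{cases}\epsilon^{(k+q)(N-1)/2},&q<k,\\ \epsilon^{k(N-1)}\log(1/\epsilon),&q=k.\end{cases}\tag{5}$$

*(b) Let all matrices be Gaussian symplectic, that is, $N\times N$ quaternionic Hermitian matrices acting on $\mathbb C^{2N}$. If $k(N-1)\le2$, then $\Delta=0$ identically. Otherwise*

$$\mathbb P(\Delta\le\epsilon)\asymp\epsilon^{d_4},\qquad d_4=\min\Big\{2k(N-1),\ \frac N2\big[k(N-1)-2\big]\Big\}.\tag{6}$$

In case (a), the rule of Ref. [1] predicts $\epsilon^{k(N-1)}$. The smaller exponent arises because a real slow state is cheaper to decouple from real matrices. The logarithm comes from nearly degenerate levels of the only real matrix.

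In case (b), the predicted exponent $2k(N-1)$ is wrong precisely for $N\le4$, for $N=5$ with $k\le2$, and for $N=6$ with $k=1$. For example, at $N=4$ and $k=1$ the exponent is $2$ rather than $6$. The cause is a nearly conserved quantity that is odd under time reversal.

*Discussion.*—For the orthogonal and unitary ensembles, the decoupling of one state dominates every other route to a small gap. The probability of this event depends on $\gamma$ through the determinant of the coherence generator. The transition at $\gamma_*$ concerns rare samples, and we claim no relation to the mid-gap transition observed in typical samples [1]. The full large-deviation function at fixed $\epsilon$, and the tail for non-Hermitian jump operators, are not determined here.

---

# Supplemental Material

Section I collects general facts. Sections II, III and IV prove Theorems 1, 2 and 3.

## I. General properties

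### A. Conventions

Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the unnormalized Hilbert–Schmidt norm. A unit matrix means one with $\|X\|_2=1$. Put $M=\max(1,\|A_0\|,\dots,\|A_k\|)$.

Constants $c,C>0$ may change between occurrences. Until Sec. IV they depend only on $\beta,k,\gamma$, and $\epsilon$ is smaller than such a constant. We put $\ell=\log(1/\epsilon)$ and write $\Lambda$ for any factor $\ell^C$. A quantity is *negligible* if it is at most $\epsilon^{d+cN}$.

We use four standard facts [11].

- **(F1)** For $t\ge C$, $\mathbb P(M>t)\le e^{-cNt^2}$. Thus the event $M>\ell$ is negligible.
- **(F2)** The eigenvalues of $H$ have density $Z_N^{-1}\prod_{a<b}|E_a-E_b|^\beta e^{-\beta N\sum E_a^2/2}$, with $Z_N\ge e^{-CN^2}$.
- **(F3)** A standard Gaussian $\xi\in\mathbb R^m$ satisfies $\mathbb P(|\xi|^2\le tm)\le(et)^{m/2}$. A $\lambda$-Lipschitz function $f(\xi)$ has variance at most $\lambda^2$, and $0\le\log\mathbb Ee^f-\mathbb Ef\le\lambda^2/2$.
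- **(F4)** Normalized traces of polynomials in the $A_j$ converge in probability to those of free semicircular elements $s_j$ of variance $1/2$. Their trace obeys $\tau(s_jf)=\frac12(\tau\otimes\tau)(\partial_jf)$, where $\partial_j$ is the free difference quotient.

### B. Slow modes and commutators

For real $\omega$ define

$$\mathcal E_\omega(X)=\|[H,X]-\omega X\|_2^2+\sum_{j=1}^k\|[L_j,X]\|_2^2,\qquad\mathcal E=\mathcal E_0.$$

Let $\sigma(A)$ be the minimum of $\mathcal E_\omega(X)$ over real $\omega$ and traceless unit $X$. For a unit vector $v$ put

$$\Phi(v)=\tfrac12\mathcal E(vv^*)=\sum_{j=0}^k|A_jv-\langle v,A_jv\rangle v|^2.$$

The following properties hold for every Hermitian tuple.

**1.** *Let $X$ be a unit matrix and $0\le t\le1$. If $\mathrm{Re}\,z\ge-t$ and $\|(z-\mathcal L)X\|_2\le t$, then $\mathcal E_\omega(X)\le CM^2t$ for $\omega=-\mathrm{Im}\,z$. In particular, $\Delta\le\epsilon$ implies $\sigma\le CM^2\epsilon$.*

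Write $\mathcal L=-i[H,\cdot]-D$, where $0\le D\le CM^2$. Then $\mathrm{Re}\,z+\langle X,DX\rangle\le t$. Hence $|\mathrm{Re}\,z|\le t$ and $\frac\gamma2\sum_j\|[L_j,X]\|_2^2=\langle X,DX\rangle\le2t$. It follows that $\|DX\|_2^2\le CM^2t$, and $\|[H,X]-\omega X\|_2\le2t+\|DX\|_2$.

**2.** *One has $\mathcal E(|X|)\le2\mathcal E_\omega(X)$.*

This is a form of the Araki–Yamagami inequality [12]. Take a singular value decomposition $X=\sum x_au_av_a^*$ and put $T_{ab}=\langle u_a,([H,X]-\omega X)v_b\rangle$. Then

$$x_aT_{ab}-x_b\overline{T_{ba}}=(x_b^2-x_a^2)\langle v_a,Hv_b\rangle.$$

So $(x_a-x_b)^2|\langle v_a,Hv_b\rangle|^2\le|T_{ab}|^2+|T_{ba}|^2$. Sum over $a,b$ and repeat for each $L_j$.

**3.** Call a unit $X$ *$\theta$-flat* if the traceless part of $|X|$ has Hilbert–Schmidt norm below $\theta<1$. *Then $\|X-U/\sqrt N\|_2\le2\theta$ for some unitary $U$. If also $\theta\le1/(8\sqrt N)$, the singular values of $X$ are at least $3/(4\sqrt N)$, and $\mathcal E(X)\le6\mathcal E_\omega(X)$.*

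The first two assertions follow from the polar decomposition. For the last, $-N\omega=\mathrm{Tr}\,(([H,X]-\omega X)X^{-1})$ gives $|\omega|\le\frac43\mathcal E_\omega(X)^{1/2}$.

**4.** For Hermitian $X$ with eigenvalues $x_1\ge\dots\ge x_N$, its eigenbasis gives

$$\mathcal E(X)=\sum_{a,b}m_{ab}(x_a-x_b)^2,\qquad m_{ab}=\sum_j|(A_j)_{ab}|^2,\qquad\sum_bm_{ab}\le CM^2.$$

*Thus applying a 1-Lipschitz function to $X$ does not increase $\mathcal E$. The projection $P_r$ onto the first $r$ eigenvectors satisfies $(x_r-x_{r+1})^2\mathcal E(P_r)\le\mathcal E(X)$.*

**5.** *For $N\ge2$, a unit vector $v$ and real $c_j$, one has $\sum_j|(A_j-c_j)v|^2\ge\Phi(v)\ge\sigma/4$.*

For the second inequality, test $\sigma$ on $vv^*-I/N$.

## II. The orthogonal and unitary ensembles

### A. Reduction to a single state

**Lemma 1.** *For $N\ge2$, outside a negligible event, $\sigma\le\epsilon$ implies $\Phi(v)\le C\epsilon$ for some unit $v\in\mathbb F^N$. Moreover, $\mathbb P(\sigma\le\epsilon)\le\epsilon^{d/2}$.*

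*Proof.* We work on $M\le\ell$ and begin with a net estimate. Let $1\le r\le N/2$ and $\nu=\beta r(N-r)$. Every rank-$r$ projection over $\mathbb F$ has the form $e^KP_0e^{-K}$, with $K$ in a fixed $\nu$-dimensional space of anti-Hermitian matrices and $\|K\|\le\pi/2$. For $t\le1$, these projections therefore have an operator-norm $t$-net of size $(C/t)^\nu$, as in Ref. [13].

For fixed $P$, the variable $\beta N\mathcal E(P)$ is chi-squared with $(k+1)\nu$ degrees of freedom. Moving $P$ by $t$ changes $\mathcal E(P)^{1/2}$ by at most $C\ell t\sqrt r$. Taking $t=c\sqrt h/\ell$ and using (F3), we obtain, for $0<h\le1$,

$$\mathbb P\big(M\le\ell,\ \mathcal E(P)\le hr\text{ for some }P\text{ of rank }r\big)\le(\Lambda h)^{\beta kr(N-r)/2}.\tag{S1}$$

The second assertion of the lemma follows from the first and the case $r=1$.

From now on put $h=\epsilon^{1/4}$. Let $X,\omega$ attain $\sigma\le\epsilon$. For $\beta=1$ we may take $X$ real, since $\mathcal E_\omega$ is additive over entrywise real and imaginary parts. Set $\theta=\min\{1/100,1/(8\sqrt{N_0})\}$, where the constant $N_0$ is chosen in Step 3.

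*Step 1: a Hermitian slow observable.* Suppose a traceless Hermitian $Y$ over $\mathbb F$ has $\|Y\|_2\ge\theta$ and $\mathcal E(Y)\le C\epsilon$. By property 2, this holds whenever $X$ is not $\theta$-flat.

Subtract a median eigenvalue from $Y$, keep the larger of the positive and negative parts, and normalize. This gives a unit $Z\ge0$ of rank at most $N/2$ with $\mathcal E(Z)\le C\epsilon$. List its eigenvalues as $z_1\ge z_2\ge\cdots$, extended by zeros, and let $Z'=\min(Z,z_{32})$.

By (S1), outside a negligible event, every projection of rank $32\le r\le N/2$ has $\mathcal E(P)>hr$. All nonempty superlevel sets of $Z'^2$ at positive levels have sizes in this range. Integrating over the level, as in Cheeger's inequality, gives

$$h\|Z'\|_2^2\le\sum_{a,b}m_{ab}|z_a'^2-z_b'^2|\le C\ell\sqrt\epsilon\,\|Z'\|_2.$$

Thus $\|Z'\|_2\le1/2$. Since $Z-Z'=\sum_{r<32}(z_r-z_{r+1})P_r$, some $r\le\min(31,N/2)$ has $z_r-z_{r+1}\ge c$. Property 4 gives $\mathcal E(P_r)\le C\epsilon$.

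If $r\ge2$, then $r(N-r)\ge\frac43(N-1)$, so this event is negligible by (S1). If $r=1$, it is the desired conclusion.

*Step 2: flat $X$ with $N<N_0$.* By property 3, both the Hermitian and anti-Hermitian parts of $X$ have $\mathcal E\le6\epsilon$. For $\beta=2$, Step 1 applies to one of them, multiplied by $i$ if necessary.

For $\beta=1$, Step 1 applies unless the symmetric part has norm below $\theta$. In that case the antisymmetric part $X_-$ has all singular values at least $c$. Hence $N=2m$, and $S=\mathrm{sgn}(iX_-)$ satisfies $\mathcal E(S)\le C\epsilon$.

Such involutions form the orbit $O(2m)/U(m)$, of dimension $m(m-1)$. Commuting with one of them imposes $m(m+1)$ linear conditions on a real symmetric matrix. A $\sqrt\epsilon/\ell$-net bounds the probability by

$$\Lambda\epsilon^{[(k+1)m(m+1)-m(m-1)]/2}\le\Lambda\epsilon^{d+1}.$$

This is negligible for $N<N_0$.

*Step 3: flat $X$ with $N\ge N_0$.* We show that this event has probability at most $\epsilon^{cN^2}$, with $c$ independent of $N_0$. It is then negligible once $N_0$ is large enough.

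By (F2), for $N\ge128$, the probability that $M\le\ell$ and some interval of length $2h$ contains more than $N/64$ eigenvalues of $H$ is at most $\Lambda^{N^2}h^{cN^2}$. Condition on an $H$ with no such interval.

In its eigenbasis, deleting the entries of $X$ with $|E_a-E_b-\omega|>h$ changes $X$ by at most $\sqrt\epsilon/h=h$. At most $N^2/64$ entries remain, and at most $5N^2$ patterns occur as $\omega$ varies. So $X$ is within $2h$ of a point $X'$ in a set that depends only on $H$ and has size at most $5N^2(3/h)^{N^2/32}$. This point satisfies $\|[L_1,X']\|_2\le5\ell h$. Since $X$ is flat and traceless, it also satisfies

$$\sqrt NX'=U+E,\qquad U\text{ unitary},\quad|\mathrm{Tr}\,U|\le\frac N{50},\quad\|E\|_2\le\frac{3\sqrt N}{100}.\tag{S2}$$

Let $\mathcal C_Y$ be the real-linear map $L\mapsto[L,Y]$ on Hermitian matrices over $\mathbb F$. Summing over an orthonormal basis gives

$$N\|Y\|_2^2-|\mathrm{Tr}\,Y|^2\le\|\mathcal C_Y\|_{\rm HS}^2\le2N\|Y\|_2^2.$$

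The map $\mathcal C_U$ has at most $N^2$ singular values, each at most $2$, whose squares sum to at least $3N^2/4$. At least $N^2/8$ of them are therefore at least $1/2$. At most $N^2/16$ singular values of $\mathcal C_E$ exceed $1/4$. By Weyl's inequality, $\mathcal C_{U+E}$ has at least $N^2/16$ singular values of size at least $1/4$.

For fixed $X'$ obeying (S2), (F3) now gives

$$\mathbb P\big(\|[L_1,X']\|_2\le5\ell h\big)\le(C\ell h)^{N^2/16}.$$

A union bound over $X'$ completes the proof. ∎

### B. The decay rate of a nearly decoupled state

Let $N\ge3$, $\delta=\ell^2\sqrt\epsilon$ and $\eta=\epsilon^{1/10}$. In the decomposition (2), write $y=(y_0,\dots,y_k)$ and $Bu=(B_0u,\dots,B_ku)$. A superscript $0$ refers to the tuple obtained by setting $y=0$, which is independent of $y$.

Call $A^0$ *regular* if $M^0\le\ell/2$ and $\sigma(A')\ge\eta^2$. The tuple $A'$ is $\sqrt{n/N}$ times a standard tuple of size $n\ge2$. Lemma 1 and (F1) therefore give

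$$\mathbb P(A^0\text{ is not regular})\le\epsilon^{cN}.\tag{S3}$$

Let $P=e_1e_1^*$, and let $\Pi$ project onto $\mathcal K=\{I,P\}^\perp$. This space is the orthogonal sum of the two off-diagonal blocks and the traceless lower block. Each is invariant under all $[A_j^0,\cdot]$, and $\mathcal L^0$ acts as $-G$ on the lower-left block. Property 5, applied to $A'$, shows that $\mathcal E^0_\omega(X)\ge\frac14\sigma(A')\|X\|_2^2$ on $\mathcal K$. By property 1, whenever $\sigma(A')>0$,

$$\|(z-\mathcal L^0)^{-1}|_{\mathcal K}\|\le1/t\quad\text{for }\mathrm{Re}\,z\ge-t,\qquad t=c\,\sigma(A')/(M^0)^2.\tag{S4}$$

Define

$$\xi_\pm=\pm iy_0+\frac\gamma2\sum_{j\ge1}B_jy_j,\qquad w=-G^{-1}\xi_+,\qquad R(y)=\gamma\sum_{j\ge1}|y_j+B_jw|^2.$$

Expanding the square and using $2\,\mathrm{Re}\langle w,Gw\rangle=\gamma\sum_{j\ge1}|B_jw|^2$ gives

$$R(y)=\gamma\sum_{j\ge1}|y_j|^2-2\,\mathrm{Re}\langle\xi_-,G^{-1}\xi_+\rangle.\tag{S5}$$

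**Lemma 2.** *If $A^0$ is regular and $|y|\le\delta$, then*

$$\Delta=\frac NnR(y)+O(\Lambda\epsilon^{11/10}).$$

*At most one eigenvalue on traceless matrices, counted with multiplicity, has real part at least $-\epsilon$.*

*Proof.* The traceless matrices are $\mathbb CX_0\oplus\mathcal K$, where $X_0=\sqrt{N/n}\,(P-I/N)$ is annihilated by $\mathcal L^0$ and its adjoint. Put $t_0=c\eta^2/\ell^2$. We have $\|\mathcal L-\mathcal L^0\|\le C\ell\delta\ll t_0$. By (S4) and the Schur complement formula, the eigenvalues with $\mathrm{Re}\,z\ge-t_0$ are the solutions of

$$z=\langle X_0,\mathcal LX_0\rangle+\langle\Pi\mathcal L^*X_0,(z-\Pi\mathcal L\Pi)^{-1}\Pi\mathcal LX_0\rangle.$$

The first term equals $-\frac Nn\gamma\sum_{j\ge1}|y_j|^2$. The whole right side is analytic and of size $O(\Lambda\delta^2/\eta^2)\ll t_0$. By Rouché's theorem there is exactly one solution. Its real part is $-\Delta$.

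To first order in $y$, the Hermitian matrices $\mathcal LP$ and $\mathcal L^*P$ are off-diagonal, with lower-left blocks $-\xi_+$ and $-\xi_-$. Keep only these terms and replace the resolvent by $(-\mathcal L^0)^{-1}$. The error is $O(\Lambda\delta^3/\eta^4)=O(\Lambda\epsilon^{11/10})$, and the second term becomes $\frac{2N}n\mathrm{Re}\langle\xi_-,G^{-1}\xi_+\rangle$. Now use (S5). ∎

We need two facts about $R$ for regular $A^0$. Property 5 gives $|Bu|\ge\eta|u|/2$. Split $y=y^\parallel+y^\perp$ along the range of $B$ and its orthogonal complement.

First, replacing $y$ by $y+Bu$ replaces $w$ by $w-u$, so $R$ depends only on $y^\perp$. Also, $x=y+Bw$ satisfies $ix_0=-\frac\gamma2\sum_{j\ge1}B_jx_j$. Hence

$$|y^\perp|^2\le|x|^2\le C\ell^2R(y).\tag{S6}$$

Second,

$$\det(B^*B)^{\beta/2}\,\mathrm{vol}\{y^\perp:R\le t\}=\frac{(\pi t/\gamma)^d}{\Gamma(d+1)}|\det G|^\beta.\tag{S7}$$

To prove this, put $\Sigma=\frac\gamma2\sum_{j\ge1}B_j^2$. Both $\Sigma$ and $B_0$ are almost surely invertible. The Hermitian part of $G^{-1}$ is the inverse of $G^*\Sigma^{-1}G=\Sigma+B_0\Sigma^{-1}B_0$. By (S5), the restriction of $R/\gamma$ to $y_0=0$ has the block matrix

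$$\Big(\delta_{jl}-\frac\gamma2B_j(\Sigma+B_0\Sigma^{-1}B_0)^{-1}B_l\Big)_{j,l\ge1}.$$

This matrix has entries in $\mathbb F$ and lies between $0$ and $I$. Its determinant is

$$\det\big[I-\Sigma(\Sigma+B_0\Sigma^{-1}B_0)^{-1}\big]=\frac{|\det B_0|^2}{|\det G|^2}\le1.\tag{S8}$$

The parametrizations $y=Bu+y^\perp$ and $y=Bu+(0,\tilde y)$ have Jacobians $\det(B^*B)^{\beta/2}$ and $|\det B_0|^\beta$. The left side of (S7) thus equals $|\det B_0|^\beta\,\mathrm{vol}\{\tilde y:R(0,\tilde y)\le t\}$. This last set is an ellipsoid of real dimension $2d$, and (S8) gives (S7).

### C. Counting the slow states

By property 1 and Lemma 1, applied at $C\ell^2\epsilon$, the event $\Delta\le\epsilon$ differs negligibly from

$$\Omega=\{\Delta\le\epsilon,\ M\le\ell,\ \min_{v\in\mathbb F^N,\,|v|=1}\Phi(v)\le\delta^2/4\}.$$

Give the projective space of $\mathbb F^N$ its invariant volume. In the chart $v\propto e_1+u$ this is $(1+|u|^2)^{-\beta N/2}du$, with total mass

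$$V_N=\pi^{\beta n/2}\,\Gamma(\beta/2)/\Gamma(\beta N/2).$$

Let $\mathcal V$ be the volume of $\{\Phi\le\delta^2\}$. Since $\Phi(e_1)=|y|^2$, invariance of the ensemble gives

$$\mathbb P(\Omega)=V_N\,\mathbb E\big[\mathbf 1_\Omega\mathbf 1_{|y|\le\delta}/\mathcal V\big].\tag{S9}$$

On $\Omega$, the function $\Phi^{1/2}$ is $C\ell$-Lipschitz, so $\mathcal V/V_N\ge(c\delta/\ell)^{\beta n}$. Also $\mathbb P(|y|\le\delta)\le(C\delta)^{\beta n(k+1)}$. By independence and (S3), irregular $A^0$ contribute at most $\Lambda^N\epsilon^{d+cN}$ to (S9). This is negligible.

Now let $A^0$ be regular and $|y|\le\delta$. If $\Phi(v)\le\delta^2$, then $\mathcal E^0(vv^*)\le C\delta^2$, so $\|\Pi(vv^*)\|_2\le C\delta/\eta$. If $\phi$ is the angle between the lines of $v$ and $e_1$, then

$$\|\Pi(vv^*)\|_2^2=2\cos^2\phi\sin^2\phi+(1-1/n)\sin^4\phi\ge\tfrac12\sin^2\phi,$$

because $N\ge3$. Thus $\{\Phi\le\delta^2\}$ lies in the region $|u|\le C\delta/\eta$ of the chart. In this region, expansion gives

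$$\Phi^{1/2}=|y+Bu|+O(\ell\delta^2/\eta^2).\tag{S10}$$

Suppose $R(y)\le2\epsilon$. By (S6), $|y^\perp|\le\delta/4$, and then (S10) shows that $\min\Phi\le\delta^2/4$. It also places $\{\Phi\le\delta^2\}$ between the ellipsoids $|y+Bu|\le(1\pm\epsilon^c)\delta$. Therefore

$$\mathcal V=e^{O(N\epsilon^c)}\det(B^*B)^{-\beta/2}\,\mathrm{vol}\{y^\parallel:|y^\parallel|^2\le\delta^2-|y^\perp|^2\}.\tag{S11}$$

By Lemma 2, the condition $\Omega$ lies between the conditions $R(y)\le(1\pm\epsilon^c)n\epsilon/N$. On $|y|\le\delta$, the density of $y$ is $(\beta N/\pi)^{\beta n(k+1)/2}e^{O(N\delta^2)}$. Integrating over $y^\parallel$ in (S9) cancels the last factor of (S11). Integrating over $y^\perp$ with (S7), we obtain, up to a negligible term,

$$\mathbb P(\Delta\le\epsilon)=e^{O(N\epsilon^c)}\,V_N\Big(\frac{\beta N}\pi\Big)^{\beta n/2}\frac{(\beta n\epsilon/\gamma)^d}{\Gamma(d+1)}\,\mathbb E\big[\mathbf 1_{\rm regular}|\det G|^\beta\big].\tag{S12}$$

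The $N$ eigenlines of $H$ are the zeros of the vector field $v\mapsto Hv-\langle v,Hv\rangle v$. At $e_1$ its value is $y_0$, and if $y_0=0$ its derivative is $B_0$. The area formula therefore gives

$$N=V_N(\beta N/\pi)^{\beta n/2}\,\mathbb E|\det B_0|^\beta.\tag{S13}$$

By (S8) and (S13), both $\mathbb E|\det G|^\beta$ and $K_N$ are at least $c^N$. By (F1), $\mathbb E|\det G|^{2\beta}\le C^N$. Cauchy–Schwarz and (S3) allow us to remove the indicator in (S12), and to absorb the negligible term, at a relative cost of at most $(C\epsilon^c)^N$. This proves (3).

Finally, apply (S9) to the part of $\Omega$ on which at least two eigenvalues have real part at least $-\epsilon$. By Lemma 2, only irregular $A^0$ contribute. Negligible terms remain negligible when multiplied by $N^2$, so the assertion about the mean number follows. ∎

## III. The large-$N$ limit

### A. A variational problem

Write $a=a_0$ and $b=(a_1,\dots,a_k)$. These have density proportional to $e^{-\beta N(a^2+|b|^2)/2}$ and are independent of $A'$. With the semicircular elements of (F4), and for $z>0$, set

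$$x_j=s_j-b_j,\qquad\Sigma=\frac\gamma2\sum_{j\ge1}x_j^2,\qquad\psi_z(a,b)=\mathrm{Re}\,\tau\log\big(z+i(s_0-a)+\Sigma\big).$$

We regularize the determinant and use concentration, as is customary for random determinants [14]. Let $\tilde B$ be the block column of $B_1,\dots,B_k$. Then

$$\det(z+G)=\det\begin{pmatrix}z+iB_0&i\sqrt{\gamma/2}\,\tilde B^*\\ i\sqrt{\gamma/2}\,\tilde B&I\end{pmatrix}.$$

The larger matrix is affine in the $B_j$ and has Hermitian part at least $\min(z,1)$. So $\log|\det(z+G)|$ is $C_z\sqrt N$-Lipschitz in $A'$ for the Hilbert–Schmidt norm, and $C_zN$-Lipschitz in $(a,b)$.

Approximate the logarithm by polynomials near the numerical range of $z+G$. Facts (F1) and (F4) show that $N^{-1}\log|\det(z+G)|\to\psi_z(a,b)$ in probability at fixed $(a,b)$. By (F3) and Laplace's method,

$$\lim_{N\to\infty}\frac{\log\mathbb E|\det(z+G)|^\beta}{\beta N}=f_z:=\max_{a,b}\Big[\psi_z(a,b)-\frac{a^2+|b|^2}2\Big].\tag{S14}$$

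### B. Its solution

Put $\zeta=z-ia$, $r=(\zeta+is_0+\Sigma)^{-1}$ and $g=\tau(r)$, so that $\mathrm{Re}\,g>0$. For a continuous function $f$ of $\Sigma$, (F4) gives $\tau(s_0rf)=-\frac i2g\,\tau(rf)$. Hence $\tau(f)=\tau(rf(\zeta+g/2+\Sigma))$. Two choices of $f$ yield

$$g=\tau\big((\zeta+g/2+\Sigma)^{-1}\big),\qquad1=\zeta g+g^2/2+\tau(\Sigma r).\tag{S15}$$

Let $\kappa=\tau(|\zeta+g/2+\Sigma|^{-2})$. The real part of the first equation gives $\kappa\le2$. Its imaginary part gives $\mathrm{Im}\,g=a\kappa/(1+\kappa/2)$. Thus $|\partial_a\psi_z|=|\mathrm{Im}\,g|\le|a|$, and we may take $a=0$ in (S14). Then $g=g(z)$ is real and positive.

For $m_j=\tau(x_jr)$ and $t_j=\tau(x_j^2r)$, (F4) gives

$$m_j+b_jg=-\frac\gamma2gm_j,\qquad t_j+b_jm_j=\frac g2-\frac\gamma4(gt_j+m_j^2).$$

Solving these equations,

$$t_j=\frac{g/2}{1+\gamma g/4}+\frac{b_j^2g}{(1+\gamma g/2)^2}.$$

The second equation of (S15) now reads $J'(g)=0$, where

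$$J(g)=zg+F(g)+|b|^2\frac{\gamma g}{2+\gamma g},\qquad F(g)=\frac{g^2}4-\log g-1+k\log\Big(1+\frac{\gamma g}4\Big).$$

Moreover $\psi_z(0,b)=J(g(z))$. Indeed, both sides have $z$-derivative $g(z)$, and both equal $\log z+o(1)$ as $z\to\infty$.

The equation $J'(g)=0$ expresses $z$ as a function of $g$. Hence $g(z)$ is injective, and decreases to zero as $z\to\infty$. Every $\tilde g\in(0,g(z))$ equals $g(\tilde z)$ for some $\tilde z>z$, so $J'(\tilde g)=z-\tilde z<0$. Thus $g(z)$ is the first zero of $J'$.

The function $gJ'(g)$ is strictly increasing on $(0,2/\gamma]$. It follows that, for every $g$ in this interval,

$$\psi_z(0,b)\le J(g)\le zg+F(g)+|b|^2/2.$$

Let $g_*$ minimize $zg+F(g)$ on $(0,2/\gamma]$. If $z+F'(g_*)=0$, take $b=0$. Otherwise $g_*=2/\gamma$, and we take

$$|b|^2=-\frac8\gamma\big[z+F'(2/\gamma)\big]=4-\frac{4k}3-\frac8{\gamma^2}-\frac{8z}\gamma>0.$$

In both cases $g(z)=g_*$, and both inequalities become equalities at $g=g_*$. Therefore

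$$f_z=\min_{0<g\le2/\gamma}[zg+F(g)],$$

and the maximum in (S14) is attained with $a=0$ and $|b|\le2$.

### C. Removing the regularization

The eigenvalues of $G$ have nonnegative real parts, so $|\det G|\le|\det(z+G)|$.

Conversely, Lemma 1, (F1) and (S4) show that $\|G^{-1}\|\le C$ with probability at least $1/2$, uniformly for bounded $(a,b)$. On this event, $|\det G|\ge(1+Cz)^{-n}|\det(z+G)|$. Integrating near the maximizer, and using the convergence in probability above, gives

$$\liminf_{N\to\infty}\frac{\log\mathbb E|\det G|^\beta}{\beta N}\ge f_z-Cz.$$

Letting $z\to0$, the limit exists and equals $\min_{0<g\le2/\gamma}F(g)$.

By (S13), $\mathbb E|\det B_0|^\beta=(2e)^{-\beta N/2+o(N)}$. The $d$th root of the first factor of $K_N$ tends to $2e/(k\gamma)$. Since $\varphi=2F+\log(2e)$, Eq. (4) follows.

The function $F$ has a unique critical point $g_0$, which is a nondegenerate minimum. The variable $x=\gamma g_0$ solves

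$$\frac{x^2}{2\gamma^2}+\frac{kx}{4+x}=1,$$

so it is analytic in $\gamma$ with positive derivative. It stays below $2$ if $k\ge3$, and crosses $2$ at $\gamma^2=6/(3-k)$ if $k=1,2$. Just beyond this crossing, $F(2/\gamma)-F(g_0)$ is asymptotic to a positive multiple of $(\gamma-\gamma_*)^2$. This proves Theorem 2. ∎

## IV. Tails in other ensembles

Constants may now depend on $N$, and $\delta$ denotes a suitable constant times $\sqrt\epsilon$.

### A. Two reductions

Suppose $\Delta\le\epsilon$. Properties 1–3 give a traceless Hermitian unit $X$ with $\mathcal E(X)\le CM^2\epsilon$: use property 2 if the slow mode is not flat, and property 3 if it is. Property 4 then gives a nontrivial projection with $\mathcal E(P)\le CM^2\epsilon$.

Split the range of $M$ dyadically and rescale each part. The Gaussian decay makes the contributions summable, so

$$\mathbb P(\Delta\le\epsilon)\le C\,\mathrm{vol}\{A:\ \max_j\|A_j\|\le1,\ \mathcal E(P)\le\delta^2\text{ for some nontrivial }P\}.\tag{S16}$$

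For lower bounds we use the following lemma.

**Lemma 3.** *Let $\mathcal Z$ be a compact set of Hermitian tuples whose commutants all have the same dimension, at least two. Then $\Delta(A)\le C\,\mathrm{dist}(A,\mathcal Z)^2$ near $\mathcal Z$.*

*Proof.* At $A^0\in\mathcal Z$, the commutant is the kernel of both $\mathcal L^0$ and its adjoint. By compactness and constancy of rank, the inverse on its orthogonal complement is uniformly bounded. At distance $t$ from $A^0$, there is therefore an eigenvalue $O(t)$ with a traceless unit eigenvector $X$ within $O(t)$ of that commutant. Then $\Delta\le\frac\gamma2\sum_j\|[L_j,X]\|_2^2=O(t^2)$. ∎

Near a tuple with a two-dimensional commutant, every reducible tuple also has a two-dimensional commutant. Deleting the blocks that are off-diagonal with respect to $P$ shows that, in such a neighborhood,

$$\Delta\le C\,\mathcal E(P)\tag{S17}$$

whenever $P$ is a nontrivial projection and $\mathcal E(P)$ is small.

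### B. Mixed orthogonal and unitary matrices

Let $p=k+1-q\ge1$ be the number of real matrices.

*Upper bound.* Fix a rank $r\le N/2$ and put $\nu=r(N-r)$. For a complex projection $P$, let $\mu(P)$ be the volume of the real symmetric $T$ with $\|T\|\le1$ and $\|[T,P]\|_2\le C\delta$. A $\delta$-ball of projections has invariant measure at least $c\delta^{2\nu}$. By Fubini's theorem, rank $r$ contributes to (S16) at most

$$C\delta^{2(q-1)\nu}\int\mu(P)^p\,dP.\tag{S18}$$

We prove three estimates.

(i) *Uniformly in $P$, $\mu(P)\le C\delta^\nu$.* By compactness, it suffices to show that commuting with $P$ imposes at least $\nu$ linear conditions. We may count over complex symmetric matrices, since the commutant is closed under adjoints.

Put $W=\mathrm{ran}\,P$, $W'=\overline{W^\perp}$, $W_0=W\cap W'$ and $t=\dim W_0$. A commuting matrix, viewed as a symmetric bilinear form, vanishes on $W\times W'$. This gives $\nu-\binom t2$ conditions. It also vanishes on $\overline{W_0}\times\overline{W_0}$, which gives $\binom{t+1}2$ more. The two sets of conditions are independent because $\overline{W_0}\perp W$.

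(ii) *One has $\int\mu(P)\,dP\le C\delta^{2\nu}\log^r(1/\delta)$.* Diagonalize $T$, with eigenvalues $\lambda_a$. By choosing a maximal minor, write $\mathrm{ran}\,P$ as the graph of a matrix $Z$, with entries bounded by one, over a set $\mathcal I$ of $r$ coordinates. The commutator bound gives $|(\lambda_a-\lambda_b)Z_{ba}|\le C\delta$. The admissible $P$ thus have measure at most

$$C\delta^{2\nu}\sum_{\mathcal I}\prod_{a\in\mathcal I,\,b\notin\mathcal I}|\lambda_a+i\delta-\lambda_b|^{-2}.$$

We integrate this over $[-1,1]^N$ against the modulus of the Vandermonde determinant $\mathsf V(\lambda)$. Each product, multiplied by $|\mathsf V(\lambda)|$, is at most

$$\frac{|\mathsf V(\lambda_{\mathcal I})\mathsf V(\lambda_{\mathcal I^c})|}{\prod_{a\in\mathcal I,\,b\notin\mathcal I}|\lambda_a+i\delta-\lambda_b|}.$$

By the Cauchy–Vandermonde identity, this is the modulus of a determinant with columns indexed by $b\notin\mathcal I$. Its rows are $(\lambda_a+i\delta-\lambda_b)^{-1}$ for $a\in\mathcal I$, and $\lambda_b^j$ for $0\le j<N-2r$. Each term of its expansion has $r$ singular factors in disjoint pairs of variables, and so integrates to $O(\log^r(1/\delta))$.

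(iii) *For $r=1$ and $p\ge2$, $\int\mu(P)^p\,dP\le C\delta^{(p+1)n}$.* Up to a phase and a real orthogonal change of basis, $P=vv^*$ with $v=\cos\phi\,e_1+i\sin\phi\,e_2$ and $0\le\phi\le\pi/4$. The set $\phi\le t$ is a neighborhood of real projective space and has measure $O(t^n)$.

The real part of $Tv=\langle v,Tv\rangle v+O(\delta)$ confines the $n$ entries $T_{b1}$, $b\ge2$, to $O(\delta)$. Together with the imaginary part, it confines $T_{22}-T_{11}$ and the entries $T_{b2}$, $b\ge3$, to $O(\delta/\phi)$. So $\mu(P)\le C\delta^n\min(1,\delta/\phi)^n$. Summing over dyadic ranges of $\phi$ proves (iii).

By (i) and (ii), (S18) is at most $C\delta^{(k+q)\nu}\log^r(1/\delta)$. For $r\ge2$ this is $o(\delta^{(k+q)n})$. For $r=1$ and $p\ge2$, (iii) removes the logarithm. This proves the upper bounds in (5).

*Lower bound.* Choose a real tuple $A_j^0=a_j\oplus A_j'$ with $A'$ irreducible and $a_j\notin\mathrm{spec}\,A_j'$. Its commutant is two-dimensional. For nearby tuples, let $v$ be the eigenvector near $e_1$ of one chosen GOE matrix. With probability at least $c\delta^{(p-1+2q)n}$, the tuple is near $A^0$ and $\Phi(v)\le\delta^2$. By (S17), this proves (5) for $q<k$.

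For $q=k$, modify $A^0$ so that the only GOE matrix is diagonal, with its first two entries equal and no other degeneracy. We can keep $A'$ irreducible and $a_j\notin\mathrm{spec}\,A_j'$ for the other matrices. The commutant is still two-dimensional.

Near this point, the GOE matrix has two close eigenvalues, with spacing $s$ and eigenvectors $v_1,v_2$. By (F2) and rotation invariance, samples with $v_1$ near $e_1$ and spacing in $ds$ have probability at least $cs\,ds$, for $s\le s_0$.

Take $\sqrt\delta\le s\le s_0$. Every $v\propto v_1+\zeta v_2$ with $\zeta\in\mathbb C$ and $|\zeta|\le\delta/s$ is an eigenvector of the GOE matrix up to an error $\delta$. Choose at least $c/s^2$ such lines that are pairwise $C\delta$-separated. For each, with probability at least $c\delta^{2kn}$, all the GUE matrices are near their base values and have $v$ as an eigenvector up to an error $\delta$.

These events are disjoint if the separation constant is large. Indeed, such a $v$ must lie within $O(\delta)$ of the simple eigenline near $e_1$ of each GUE matrix. By (S17),

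$$\mathbb P(\Delta\le C\delta^2)\ge c\delta^{2kn}\int_{\sqrt\delta}^{s_0}\frac{ds}s.$$

This completes the proof of Theorem 3(a).

### C. The symplectic ensemble

The matrices now act on $\mathbb C^{2N}$ and commute with an antiunitary $\Theta$ satisfying $\Theta^2=-1$. Call $X$ even or odd according to the sign in $\Theta X\Theta^{-1}=\pm X$.

*Upper bound.* Since $\mathcal E$ is invariant under this symmetry, the Hermitian $X$ of Sec. IV A may be taken even or odd. If it is even, property 4 gives a nontrivial even projection with $\mathcal E(P)\le CM^2\epsilon$. If it is odd, then $|X|$ is even, and the same holds unless $X$ is flat. In the remaining case, $S=\mathrm{sgn}\,X$ is an odd involution with $\mathcal E(S)\le CM^2\epsilon$. So (S16) needs only two kinds of projection.

- Even projections of quaternionic rank $r$ form an orbit of dimension $4r(N-r)$. Each imposes $4r(N-r)$ linear conditions per matrix.
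- The projections $(I+S)/2$, with $S$ an odd involution, form the orbit $Sp(N)/U(N)$, of dimension $N(N+1)$. The matrices commuting with $S$ are $T\oplus\overline T$ with $T$ complex Hermitian. This imposes $N(2N-1)-N^2=N(N-1)$ conditions per matrix.

Taking $\delta$-nets of these orbits bounds (S16) by

$$C\delta^{4k(N-1)}+C\delta^{N[k(N-1)-2]}.$$

*Lower bound.* Among tuples $a_jI_2\oplus A_j'$, choose one with $a_0\notin\mathrm{spec}\,A_0'$ and with a commutant of minimal dimension. Both conditions are open and dense in this family. Apply Lemma 3 to the symplectic conjugates of a small closed ball in the family. Requiring the $k$ jump operators to preserve the nearby quaternionic eigenline of $H$, up to an error $\delta$, gives

$$\mathbb P(\Delta\le C\delta^2)\ge c\delta^{4k(N-1)}.$$

Next suppose $k(N-1)\ge2$. Choose an irreducible complex Hermitian tuple $T$ of size $N$ that is not unitarily equivalent to $\overline T$. For $N\ge3$, take $T_0$ diagonal with distinct entries, and $T_1$ with nonzero entries and $(T_1)_{12}(T_1)_{23}(T_1)_{31}\notin\mathbb R$. For $N=2$, take $T_0,T_1,T_2$ to be the Pauli matrices. The commutant of $A^0=T\oplus\overline T$ is spanned by $I$ and the odd involution $S^0=I\oplus(-I)$.

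The pairs $(S,A)$, with $S$ an odd involution commuting with $A$, form a manifold of dimension $N(N+1)+(k+1)N^2$. The map $(S,A)\mapsto A$ is an immersion at $(S^0,A^0)$. Indeed, a tangent vector $\dot S$ in its kernel lies in the commutant of $A^0$ and anticommutes with $S^0$, so it vanishes. The local image is a submanifold of reducible tuples of codimension $N[k(N-1)-2]$. Applying Lemma 3 to a compact piece of it gives

$$\mathbb P(\Delta\le C\delta^2)\ge c\delta^{N[k(N-1)-2]}.$$

This proves (6).

If $k(N-1)=2$, the local image is open. The determinant of $\mathcal L$ on traceless matrices is then a polynomial that vanishes on an open set, so it vanishes identically. The last case, $N=2$ and $k=1$, follows from $N=k=2$ by setting $L_2=0$. ∎

## References

[1] T. Can, V. Oganesyan, D. Orgad and S. Gopalakrishnan, *Spectral gaps and mid-gap states in random quantum master equations*, arXiv:1902.01414.

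[2] S. Denisov, T. Laptyeva, W. Tarnowski, D. Chruściński and K. Życzkowski, *Universal spectra of random Lindblad operators*, arXiv:1811.12282.

[3] T. Can, *Random Lindblad dynamics*, arXiv:1902.01442.

[4] L. Sá, P. Ribeiro and T. Prosen, *Spectral and steady-state properties of random Liouvillians*, arXiv:1905.02155.

[5] L. Sá, P. Ribeiro and S. Denisov, *What we talk about when we talk about dissipative quantum chaos*, arXiv:2605.21628.

[6] K. Kawabata and K. Saito, *Long-time spectral signatures of dissipative quantum chaos*, arXiv:2612.30504.

[7] M. B. Hastings, *Random unitaries give quantum expanders*, arXiv:0706.0556.

[8] G. Pisier, *Quantum expanders and geometry of operator spaces*, arXiv:1209.2059.

[9] C. Lancien and P. Youssef, *A note on quantum expanders*, arXiv:2302.07772.

[10] T. Austin, *Annealed almost periodic entropy*, arXiv:2507.08909.

[11] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

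[12] H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Commun. Math. Phys. **81**, 89 (1981).

[13] S. J. Szarek, *Nets of Grassmann manifold and orthogonal group*, in Proceedings of Research Workshop on Banach Space Theory (University of Iowa, 1982).

[14] G. Ben Arous, P. Bourgade and B. McKenna, *Exponential growth of random determinants beyond invariance*, Probab. Math. Phys. **3**, 731 (2022).
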